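# The Price of a Rational Forecast of Demand

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Beigman and Vohra bound the sample complexity of a class of demand functions by a quantity that is linear in its fat shattering dimension and in the number of goods $d$. We show that, for their sup-norm loss and noiseless data, the factor $d$ can be reduced to $\log d$. It cannot be reduced further by any algorithm whose forecasts are rational.

For every $s$ and all large $d$ we construct a class of rational demands on a finite set of prices, with fat shattering dimension $O(s\log(2/\gamma))$ at every margin $\gamma\le1$. To reach a small error $\varepsilon$ with constant confidence, any algorithm whose forecasts obey the weak axiom of revealed preference needs $\Omega(s\log d/\varepsilon)$ observations. An algorithm that may violate the axiom needs only $O(s/\varepsilon)$. On the full price space we prove the same lower bound, for $s\le\sqrt d$, against algorithms that return a member of the class. If errors and a fixed margin are measured in $\ell_1$, the lower bound on a finite price set becomes linear in $d$.

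## 1. INTRODUCTION

Utility maximization plays two roles in the study of demand. It is an assumption about the consumer, and it is a discipline on the economist, who fits a utility function to the data and forecasts by maximizing it. If the assumption is true, the discipline seems harmless. In this paper we show that it can have a statistical cost.

The setting is that of Beigman and Vohra [4]. Prices are drawn from an unknown distribution, the bundle demanded at each price is observed, and the task is to forecast demand at a fresh price. They extend the fat shattering dimension to vector valued functions. Their Theorem 11 states that fitting the sample within a class $\mathcal C$ succeeds after

$$O\Big(\varepsilon^{-2}\big(d\cdot \mathrm{fat}_{\mathcal C}(c\varepsilon)\log^2(1/\varepsilon)+\log(d/\delta)\big)\Big)$$

observations. They ask whether their bounds can be improved, perhaps by using rationality, and they raise the possibility of hypotheses other than piecewise linear ones.

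We improve this bound to

$$O\Big(\varepsilon^{-1}\big(s\log(d/\varepsilon)+\log(1/\delta)\big)\Big),\qquad s=\max\Big\{1,\ \mathrm{fat}_{\mathcal C}\big(c\sqrt\varepsilon/\log(1/\varepsilon)\big)\Big\}.$$

Our main result is that the remaining factor $\log d$ is unavoidable for every algorithm whose forecast satisfies the weak axiom. This covers Afriat's construction [1] and every other method that forecasts from a monotone utility function, whatever its form and whatever computation is used to find it. The example lives on a finite set of prices. All its consumers are rational, and an irrational forecast learns them with no dependence on $d$.

Earlier work falls into three groups. The first studies particular families of utilities. Zadimoghaddam and Roth [16] and Balcan et al. [3] treat linear, separable and other structured utilities. They do not give bounds for a general class in terms of its fat shattering dimension.

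The second concerns vector valued regression. Foster and Rakhlin [10] reduce sup-norm problems to single coordinates, losing a factor of about $d$ in the sample size. Lei et al. [13] and Reeve and Kabán [15] obtain polylogarithmic losses by measuring complexity on pairs of an input and a coordinate. Our upper bound has a single logarithm and uses the dimension of [4]. Its model is the logarithmic comparison between multiclass dimensions of Ben-David et al. [5]. Its random thresholds borrow from the rounding schemes of [6, 12].

The third group is the closest. Daniely et al. [7] introduced the *Cantor class*, in which a function reveals its identity whenever it leaves a common default. Daniely and Shalev-Shwartz [8] used it to separate algorithms that must return a member of the class from unrestricted ones. Feldman [9] used nearly orthogonal codes to prove lower bounds linear in the dimension for empirical risk minimization. We use both ideas. The new difficulty is that our algorithm may leave the class. For example, it can buy tiny amounts of many goods, which the sup norm does not see but revealed preference does. We must show that no such purchase repairs the default.

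## 2. DEMAND AND RATIONALITY

Income is 1 and prices lie in $\Gamma=\{p\in\mathbb R^d:p_i>1\text{ for all }i\}$. The budget set is $B(p)=\{x\ge0:p\cdot x\le1\}$, so every affordable bundle has $\|x\|_1\le1$.

A *demand function* on a set $P\subseteq\Gamma$ is a map $f$ with $f(p)\in B(p)$. It is *rational* if there is a monotone concave utility $u$ such that $f(p)$ maximizes $u$ on $B(p)$ for every $p\in P$. Monotone means nondecreasing, and strictly increasing when all coordinates increase.

## 3. REVEALED PREFERENCE

We impose on forecasts only a very weak consistency condition.

DEFINITION 1. *A demand function $h$ obeys the* weak axiom *if there are no prices $p,p'$ with $h(p)\ne h(p')$, $p\cdot h(p')<1$ and $p'\cdot h(p)<1$.*

Any selection of maximizers of a monotone utility obeys it, because $p\cdot h(p')<1$ implies $u(h(p))>u(h(p'))$. To construct rational consumers we use the following form of a theorem of Matzkin and Richter [14].

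THEOREM 1. *Let $P$ be finite and let $p\cdot f(p)=1$ on $P$. Draw an arc from $p$ to $p'\neq p$ when $p\cdot f(p')\le1$. If this digraph is acyclic, then $f$ maximizes a continuous, strictly concave and strictly monotone utility.*

## 4. SUPERVISED LEARNING

Let $\mathcal C$ be a class of demand functions on $P$. An algorithm knows $\mathcal C$ and receives $m$ pairs $(p_i,f(p_i))$, where $f\in\mathcal C$ and the $p_i$ are independent draws from an unknown distribution. It returns a demand function $h$, possibly at random, with error

$$er(h)=\mathbb E\,\|h(p)-f(p)\|_\infty^2 .$$

DEFINITION 2. *The* sample complexity *$m_A(\varepsilon,\delta)$ of an algorithm $A$ is the least $m$ for which $er(h)\le\varepsilon$ with probability at least $1-\delta$, for every target and distribution. We call $A$* proper *if its output always lies in $\mathcal C$, and* weakly rational *if its output always obeys the weak axiom.*

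The next definition restates Definition 2 of [4], which allows any set of prices as the domain.

DEFINITION 3. *Distinct prices $p_1,\dots,p_n\in P$ are* $\gamma$-shattered *if there are Euclidean unit vectors $v_i$ and numbers $c_i$ with the following property. For every $b\in\{0,1\}^n$, some $f\in\mathcal C$ has $v_i\cdot f(p_i)>c_i+\gamma/2$ when $b_i=1$ and $v_i\cdot f(p_i)<c_i-\gamma/2$ when $b_i=0$. The supremum of such $n$ is $\mathrm{fat}_{\mathcal C}(\gamma)$.*

For infinite classes we make the usual measurability assumptions [2]. Constants are not optimized.

## 5. LOWER BOUNDS

### 5.1 Two Lemmas

The first lemma bounds the dimension of a class whose members leave a default in different directions.

LEMMA 2. *Let $0<\gamma\le1$ and let $\mathcal C=\{f_{\boldsymbol\theta}:\boldsymbol\theta=(\theta^1,\dots,\theta^s)\in\Theta^s\}$, with $\Theta$ finite. Suppose $P$ splits into $s$ parts, and on part $r$ the function $f_{\boldsymbol\theta}$ depends only on $\theta^r$. Suppose that for each $p$ in part $r$ there is a vector $x^0(p)$ such that, for every unit vector $v$, at most $16/\gamma^2$ values of $\theta^r$ give*

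$$|v\cdot(f_{\boldsymbol\theta}(p)-x^0(p))|>\gamma/2. \tag{1}$$

*Then*

$$\mathrm{fat}_{\mathcal C}(\gamma)\le s\,(5+2\log_2(1/\gamma)). \tag{2}$$

*The hypothesis on (1) holds for every $\gamma$ if $f_{\boldsymbol\theta}(p)-x^0(p)$ is within Euclidean distance $|\Theta|^{-1/2}$ of a vector $ae$, where $a\in[0,1]$ and $e$ is a coordinate vector that differs for different $\theta^r$.*

*Proof:* Suppose $t\ge1$ prices in part $r$ are shattered. The witnesses use $2^t$ distinct values of $\theta^r$. At the first price, the witnesses on one of the two sides all satisfy (1). Hence $2^{t-1}\le16/\gamma^2$, and summing over the parts gives (2).

For the last claim, the sum over $\theta^r$ of $(v\cdot(f_{\boldsymbol\theta}(p)-x^0(p)))^2$ is at most $2\|v\|_2^2+2=4$. $\square$

The second lemma turns errors that a hypothesis must make somewhere into errors on the support of the distribution. The argument follows [8] and works for any norm in the definition of $er$.

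LEMMA 3. *Let $\mathcal C=\{f_t:t\in[q]^n\}$, and let all its members agree at a price $p_0$. Let $T_{b,c}$, for $b\in[n]$ and $c\in[q]$, be disjoint nonempty finite sets of other prices. Suppose there is a function $f^0$ with $f_t=f^0$ on $T_{b,t_b}$ for all $t,b$. Suppose every output $h$ of $A$ satisfies, for each $b$,*

$$\frac1q\sum_{c}\frac{|\{p\in T_{b,c}:\|h(p)-f^0(p)\|>\kappa\}|}{|T_{b,c}|}\ge\frac14 .$$

*Then $m_A(\varepsilon,\delta)>\kappa^2n/(32\varepsilon)$ for $\varepsilon\le\kappa^2/16$ and $\delta\le1/16$.*

*Proof:* Choose $t$ uniformly and put $\alpha=16\varepsilon/\kappa^2$. With probability $1-\alpha$ the price is $p_0$. Otherwise choose $b$ uniformly and draw the price uniformly from $T_{b,t_b}$.

Let $m\le n/(2\alpha)$. The sample misses a given $b$ with probability at least $1/2$. Conditionally on this event, $t_b$ is uniform and independent of $h$.

Let $X$ be the average over $b$ of the fraction of $T_{b,t_b}$ on which $\|h-f^0\|>\kappa$. Then $\mathbb EX\ge1/8$. Since $X\le1$, we have $X>1/16$ with probability at least $1/15$. On this event $er(h)\ge\alpha\kappa^2X>\varepsilon$. So $A$ fails with probability at least $1/15$ for some fixed $t$. $\square$

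### 5.2 Budgets on a Cube

We place a budget at each vertex of a cube. A default demand will violate the weak axiom on every edge. Each consumer follows the default on one set of vertices and departs from it elsewhere, in a way that removes all the violations.

Fix integers $G\ge5$ and $K\ge1$. Put $D=4G^5K$ and $Z=\{\pm1\}^D$. Write $z^i$ for the neighbor of $z$ obtained by flipping coordinate $i$.

Split the coordinates into $G$ groups of equal size. The *color* $\chi(z)\in\{\pm1\}^G$ lists the products of the coordinates in each group. The color classes have equal size, and neighbors have different colors. Each vertex has at most $D/G$ neighbors of any one color.

A *type* is a list $\theta=(\theta_1,\dots,\theta_K)$ of colors. Let $\Theta$ be the set of all $2^{GK}$ types. Assign them codewords $w^\theta\in Z$ with

$$|w^\theta\cdot w^{\theta'}|\le D/G^2\qquad(\theta\ne\theta'). \tag{3}$$

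Random codewords succeed with positive probability. By Hoeffding's inequality, they fail with probability less than $2^{2GK}e^{-D/(2G^4)}<1$.

For $j\in[K]$, the *$(\theta,j)$-rank* of $z$ is $-\infty$ if $\chi(z)=\theta_j$, and $w^\theta\cdot z$ otherwise. Neighbors have different ranks. If $\chi(z)\ne\theta_j$, then

$$z^i\text{ has lower rank than }z\iff z_i=w^\theta_i\ \text{ or }\ \chi(z^i)=\theta_j. \tag{4}$$

DEFINITION 4. *Fix $\tau>0$ and let $\|\cdot\|$ be $\|\cdot\|_\infty$ or $\|\cdot\|_1$. A* design *consists of vectors $y_j(z)\in\mathbb R^d$ and probability vectors $g(z),x_{\theta,j}(z)\in\mathbb R^d$ satisfying the following conditions for all $\theta,j,z$.*

*(a) If $\chi(z)=\theta_j$, then $x_{\theta,j}(z)=g(z)$. Otherwise $x_{\theta,j}(z)$ differs from $g(z)$ and from every $x_{\theta',j}(z)$ with $\theta'\ne\theta$.*

*(b) For $z'\ne z$ we have $(y_j(z')-y_j(z))\cdot x_{\theta,j}(z)>0$, unless $z'$ is a neighbor of $z$ of higher $(\theta,j)$-rank.*

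*(c) We have $\|g(z)-g(z^i)\|>2\tau$ for all $i$. If $x\ge0$, $\|x\|_1\le1+\tau$ and $\|x-g(z)\|\le\tau$, then $(y_j(z^i)-y_j(z))\cdot x<0$ for at least $3D/4$ values of $i$.*

A design gives a class for each $s\ge1$. Choose distinct numbers $a_{r,j}\in[2,3]$ for $r\in[s]$ and $j\in[K]$, and a small $\nu>0$. The *block* $(r,j)$ consists of the prices

$$p=p_{r,j}(z)=a_{r,j}\,(\mathbf 1+\nu y_j(z)),\qquad z\in Z.$$

At such a price, define the default and the demand of $\boldsymbol\theta\in\Theta^s$ by

$$f^0(p)=\frac{g(z)}{p\cdot g(z)},\qquad f_{\boldsymbol\theta}(p)=\frac{x_{\theta^r,j}(z)}{p\cdot x_{\theta^r,j}(z)}.$$

Part $r$ of $P$ is the union over $j$ of the blocks $(r,j)$. Add $p_0=4\cdot\mathbf 1$ to the first part, and let all the functions equal $\mathbf 1/(4d)$ there.

LEMMA 4. *Measure error in the norm of the design. For all sufficiently small $\nu$:*

1. *Each $f_{\boldsymbol\theta}$ maximizes a continuous, strictly concave, strictly monotone utility.*
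2. *Some algorithm has sample complexity at most $\lceil4(s+\ln(1/\delta))/\varepsilon\rceil$.*
3. *Every weakly rational algorithm has $m_A(\varepsilon,\delta)>\tau^2sK/(512\varepsilon)$ for $\varepsilon\le\tau^2/256$ and $\delta\le1/16$.*

*Proof:* For small $\nu$ all prices lie in $\Gamma$, and the blocks and $p_0$ are strictly ordered coordinatewise. Prices within a block are distinct by (b).

A bundle bought in a cheaper block is unaffordable in a dearer one. So arcs of Theorem 1 between blocks go from cheaper to dearer. By (b), arcs within a block go from higher to lower rank. There is no cycle, which proves the first claim.

For the second claim, predict $f^0$ on part $r$ unless an observation in that part differs from $f^0$. By (a), such an observation identifies $\theta^r$, and then predict correctly on the whole part. The set of mistakes is one of $2^s$ sets determined by the target, and it contains no sample point. The loss is at most 4. Hence $er(h)>\varepsilon$ has probability at most $2^se^{-\varepsilon m/4}$.

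For the third claim, let $h$ obey the weak axiom. Fix a block and drop its indices. Call $z$ *accurate* if $\|h(p(z))-f^0(p(z))\|\le\tau/4$. For small $\nu$, accuracy implies that $x=a\,h(p(z))$ satisfies the hypotheses of (c). Thus accurate neighbors receive different forecasts, and an accurate $z$ satisfies

$$p(z^i)\cdot h(p(z))<p(z)\cdot h(p(z))\le1 \tag{5}$$

for all but $D/4$ values of $i$.

By the weak axiom, every edge has either an inaccurate endpoint or an accurate endpoint at which (5) fails. If $N$ vertices are inaccurate, then

$$D\,2^{D-1}\le DN+\tfrac D4\,2^D,$$

so $N\ge2^D/4$. Apply Lemma 3 with $n=sK$, $q=2^G$ and $\kappa=\tau/4$, taking the color classes in the blocks as the sets $T_{b,c}$. $\square$

### 5.3 Forecasts that Obey the Weak Axiom

In the next design each type departs from the default by buying a good that no other type buys. A forecast can buy a little of many such goods without being inaccurate, but (3) makes their effects cancel.

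THEOREM 5. *There are absolute constants $c,\varepsilon_0>0$ with the following property. For all sufficiently large $d$ and every $s\ge1$, there are a finite $P\subset\Gamma$ and a class $\mathcal C$ of rational demands on $P$ such that:*

1. *The bound (2) holds for all $0<\gamma\le1$.*
2. *Some algorithm has sample complexity at most $\lceil4(s+\ln(1/\delta))/\varepsilon\rceil$.*
3. *For $\varepsilon\le\varepsilon_0$ and $\delta\le1/16$, every weakly rational algorithm has*
$$m_A(\varepsilon,\delta)\ge c\,\frac{s\ln d}{\varepsilon}.$$

*Proof:* Take $G=100$ and $\tau=10^{-5}$. Let $K$ be the largest integer with $3\cdot4^D\le d$, so that $K=\Theta(\ln d)$. There are three kinds of goods.

- Each vertex $z$ has a *vertex good*. Its coordinate in $y_j(z')$ is $0$ if $z'=z$, is $-1$ if $z'$ is a neighbor of $z$, and is $1$ otherwise.
- Each pair $(\theta,z)$ has a *token*. Its coordinate in $y_j(z')$ is $100$ if $z'$ is a neighbor of $z$ of lower $(\theta,j)$-rank. We then call the token *dear* at $z'$. Elsewhere its coordinate is $0$.
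- The remaining goods are *fillers*, with coordinate $0$. There are at least $|\Theta|$ of them.

Let $\varphi$ be the uniform probability vector on the fillers. Put

$$g(z)=0.99\,e_z+0.01\,\varphi,\qquad x_{\theta,j}(z)=0.99\,e_z+0.01\,e_{(\theta,z)}\quad\text{if }\chi(z)\ne\theta_j,$$

and $x_{\theta,j}(z)=g(z)$ otherwise.

Condition (a) is clear. The product in (b) is $0.99$ at a non-neighbor and $-0.99+1$ at a neighbor of lower rank. The first part of (c) is also clear.

Now take $x$ as in (c). It has at least $0.99-\tau$ of good $z$ and at most $0.01+2\tau$ of all other goods together. So the vertex goods contribute at most

$$-(0.99-\tau)+2(0.01+2\tau)<-0.95$$

to $(y_j(z^i)-y_j(z))\cdot x$.

Give each token a weight equal to 100 times its quantity in $x$. Each weight is at most $0.001$, and their sum is at most $1.01$. The tokens contribute at most the total weight of those that are dear at $z^i$.

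For a token $(\theta,z)$, call $i$ *exceptional* if $\chi(z^i)=\theta_j$. For a token $(\theta,z'')$ with $z''\ne z$, call $i$ exceptional if $z^i$ is a neighbor of $z''$. Distinct vertices have at most two common neighbors, so every token has at most $D/100$ exceptional indices. Let $E_i$ be the total weight of the tokens for which $i$ is exceptional. Its average over $i$ is at most $0.0101$.

Let $\mu_\theta$ be the weight of $(\theta,z)$. By (4), the token contribution is at most

$$\sum_\theta\mu_\theta\frac{1+z_iw_i^\theta}{2}+E_i\le0.505+R_i,\qquad R_i=\frac12\Big|\sum_\theta\mu_\theta w^\theta_i\Big|+E_i .$$

By (3),

$$\frac1D\sum_i\Big(\sum_\theta\mu_\theta w_i^\theta\Big)^2\le\sum_\theta\mu_\theta^2+10^{-4}\Big(\sum_\theta\mu_\theta\Big)^2<0.0012 .$$

By Cauchy–Schwarz, the average of $R_i$ is less than $0.03$. Hence $R_i<0.4$ for at least $3D/4$ indices. For these indices the whole product is below $-0.95+0.505+0.4<0$. This proves (c).

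Lemma 4 now gives everything except the dimension bound. At $p=p_{r,j}(z)$ both normalizing denominators equal $a_{r,j}$. So $f_{\boldsymbol\theta}(p)-f^0(p)$ is either zero or

$$\frac{0.01}{a_{r,j}}\big(e_{(\theta^r,z)}-\varphi\big).$$

Since $\|\varphi\|_2\le|\Theta|^{-1/2}$, Lemma 2 applies. $\square$

### 5.4 The Full Price Space

Theorem 5 measures dimension on $P$. For proper algorithms, which are those of Definition 1 and Theorem 11 in [4], we can measure it on all of $\Gamma$. The construction realizes the Cantor class of [7, 8] by homothetic consumers.

THEOREM 6. *There are absolute constants $c,\varepsilon_0>0$ with the following property. For all sufficiently large $d$ and $1\le s\le\sqrt d$, some class of rational demands on $\Gamma$ satisfies (2) for all $0<\gamma\le1$, and every proper algorithm for it has $m_A(\varepsilon,\delta)\ge cs\ln d/\varepsilon$ for $\varepsilon\le\varepsilon_0$ and $\delta\le1/16$.*

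*Proof:* Let $K=\lfloor\frac14\log_2d\rfloor$, $\Theta=\{0,1\}^K$ and $\eta=1/d$. The goods are *selectors* $r\in[s]$, *tokens* $(r,\theta)\in[s]\times\Theta$, *controls* $(j,b)\in[K]\times\{0,1\}$, and at least $d/2$ fillers. Let $\bar p$ be the mean price of the fillers. Define $E_{\boldsymbol\theta}(p)$ as the minimum of all the terms

$$p_r^\eta(2\bar p)^{1-\eta},\qquad p_r^\eta\big(\bar p+p_{(r,\theta^r)}+\eta\,p_{(j,\theta^r_j)}\big)^{1-\eta},\qquad \tfrac12(p_rp_{r'})^{\eta/2}\bar p^{\,1-\eta}\quad(r\ne r').$$

Each term is nondecreasing, concave and homogeneous of degree one. Let $E$ be the first minimal term at $p$, in a fixed order of the indices, and set $f_{\boldsymbol\theta}(p)=\nabla E(p)/E(p)$. This bundle costs 1.

It maximizes the monotone concave utility $u(x)=\inf_{p'\gg0}p'\cdot x/E_{\boldsymbol\theta}(p')$. Indeed $u\le1/E(p)$ on $B(p)$, while $p'\cdot\nabla E(p)\ge E(p')\ge E_{\boldsymbol\theta}(p')$ for all $p'$.

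A term of either of the first two kinds can be minimal only if $r$ is the unique cheapest selector. Hence $\Gamma$ splits into $s$ parts as in Lemma 2. Apart from the token $(r,\theta^r)$, the demanded bundle has Euclidean norm at most $2\eta+\sqrt{2/d}\le|\Theta|^{-1/2}$. Lemma 2 with $x^0=0$ gives (2).

Define $p^{r,j,b}$ as follows. Fillers cost 4. All tokens, selector $r$ and control $(j,b)$ cost 2. The other controls cost $4d$. The other selectors are so expensive that no term containing one is minimal.

If $\theta^r_j\ne b$, the minimal term is of the first kind. The demand is then a default bundle that does not depend on $\boldsymbol\theta$ and contains no token. If $\theta^r_j=b$, the demand contains $(1-\eta)/(6+2\eta)>1/7$ of a token.

So every member of the class is more than $1/7$ from the default at one of $p^{r,j,0},p^{r,j,1}$. Apply Lemma 3 with $T_{(r,j),c}=\{p^{r,j,1-c}\}$. For $p_0$, let tokens cost 4 and all other goods cost 2. $\square$

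## 6. UPPER BOUND

A fixed grid can separate two bundles that are arbitrarily close, which gives no margin. We use a random quantization that declines to label a vector near one of its boundaries.

### 6.1 Quantization

Fix $0<\varepsilon\le1/2$. Put

$$\beta=\sqrt{\varepsilon/2},\qquad \omega_r=\frac{\varepsilon\beta}{100}\Big(\frac54\Big)^r .$$

Let $R=O(\ln(1/\varepsilon))$ be the least integer with $\omega_R\ge6$. Put $\eta=\beta/(2R)$ and $t_r=\beta/2+r\eta$.

A *test* is a triple $(j,\sigma,r)$ with $j\in[d]$, $\sigma=\pm1$ and $0\le r<R$. On a vector $\xi$ it *passes* if $\sigma\xi_j\ge t_{r+1}$, *fails* if $\sigma\xi_j<t_r$, and is *undecided* otherwise. To these $M=2dR$ tests add an item *stop*, which never fails.

Order the items by independent exponential clocks, of rate $\omega_r$ for a test at level $r$ and rate 1 for stop. The label $Q(\xi)$ is the first item that does not fail. Let $W(\xi)$ be 2 if this item passes, 1 if it is stop, and 0 if it is undecided. Note that $Q(0)$ is always stop.

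LEMMA 7. *If $\|\xi\|_1\le2$, then $\mathbb EW(\xi)\ge1-\varepsilon/25$. If also $\|\xi\|_\infty\ge\beta$, then $\mathbb EW(\xi)\ge3/2$.*

*Proof:* Let $a$ and $b$ be the total rates of the passing and the undecided tests. Then

$$\mathbb EW(\xi)=1+\frac{a-b}{1+a+b}.$$

Each coordinate has at most one undecided test. If its level is $r$, the passing tests of that coordinate have total rate $4(\omega_r-\omega_0)$. At most $4/\beta$ coordinates reach $t_0$ in absolute value. Therefore

$$b\le\frac a4+\frac{4\omega_0}{\beta}=\frac a4+\frac\varepsilon{25},$$

which gives the first claim. If $\|\xi\|_\infty\ge\beta=t_R$, then $a\ge4(\omega_R-\omega_0)\ge20$. So $a\ge3b+1$, which gives the second. $\square$

### 6.2 A Combinatorial Lemma

Fix $f\in\mathcal C$, a set of $n$ distinct prices, and an order of the items at each price. A function $h\in\mathcal C$ receives the label $Q(h(p)-f(p))$ at $p$. Let $\Lambda$ be the set of label vectors of those $h$ that have no undecided label.

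LEMMA 8. *If $\mathrm{fat}_{\mathcal C}(\eta/2)\le s$, then $|\Lambda|\le\sum_{i=0}^s\binom niM^{2i}$.*

*Proof:* A set of coordinates is *Natarajan shattered* if two distinct labels can be chosen at each of them so that every combination occurs in $\Lambda$. Haussler and Long [11] proved that if there are $M+1$ labels and no such set has more than $s$ elements, then $|\Lambda|\le\sum_{i\le s}\binom ni\binom{M+1}2^i$.

Of two distinct labels that occur at a price, the earlier one is a test. Functions with that label pass it, and functions with the later label fail it. These two sets of functions are separated by $\eta$ in one coordinate of the bundle. So every Natarajan shattered set is $(\eta/2)$-shattered by $\mathcal C$. $\square$

### 6.3 Upper Bound on the Sample Complexity

THEOREM 9. *There are absolute constants $c,C>0$ with the following property. Let $\mathcal C$ be any class of demand functions on $P\subseteq\Gamma$, let $0<\varepsilon,\delta\le1/2$, and suppose*

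$$s=\max\{1,\mathrm{fat}_{\mathcal C}(c\sqrt\varepsilon/\ln(1/\varepsilon))\}<\infty.$$

*Every algorithm that returns a member of $\mathcal C$ agreeing with the sample has*

$$m_A(\varepsilon,\delta)\le\frac C\varepsilon\Big(s\ln\frac d\varepsilon+\ln\frac1\delta\Big).$$

*Proof:* Choose $c$ so that $c\sqrt\varepsilon/\ln(1/\varepsilon)\le\eta/2$ for all $\varepsilon\le1/2$. Let $f$ be the target. Say that $h$ is *far* at $p$ if $\|h(p)-f(p)\|_\infty\ge\beta$. If $er(h)>\varepsilon$, then $h$ is far with probability more than $\varepsilon/2$.

Let $m\ge\max\{s,16/\varepsilon\}$ and draw a second sample of size $m$. Consider the event that some $h\in\mathcal C$ agrees with $f$ on the first sample and is far at $\varepsilon m/4$ or more positions of the second. By Chebyshev's inequality, the failure probability of the algorithm is at most twice the probability of this event.

Fix the $2m$ prices, pair corresponding positions of the two samples, and swap each pair independently with probability $1/2$. Let $S$ be the set of swap patterns for which the event occurs. For each $\pi\in S$ fix a witness $h_\pi$. It suffices to bound $2^{-m}|S|$.

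Draw an independent order of the items for each distinct price. Let $V_\pi$ be the product of $W(h_\pi(p)-f(p))$ over all $2m$ positions. Positions in the first sample contribute 1. A price that occurs $k$ times contributes a factor $\mathbb E(W^k)\ge(\mathbb EW)^k$ to the expectation. By Lemma 7,

$$\mathbb EV_\pi\ge(3/2)^{\varepsilon m/4}(1-\varepsilon/25)^m\ge e^{\varepsilon m/20}.$$

Now fix the orders. If $V_\pi\ne0$, the label vector of $h_\pi$ lies in $\Lambda$, and $V_\pi=2^k$, where $k$ is the number of positions whose label is not stop. All these positions lie in the second sample. For a given label vector, at most $2^{m-k}$ swap patterns have this property. So Lemma 8 gives

$$2^{-m}\sum_{\pi\in S}V_\pi\le|\Lambda|\le(2emM^2/s)^s .$$

Taking expectations over the orders, the failure probability is at most

$$2\,(2emM^2/s)^s\,e^{-\varepsilon m/20}\le2\,(80eM^2/\varepsilon)^s\,e^{-\varepsilon m/40}.$$

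Here we used $x\le e^x$ with $x=\varepsilon m/(40s)$. Since $M=O(d\ln(1/\varepsilon))$, the stated sample size makes this at most $\delta$. $\square$

## 7. LEARNING FROM REVEALED PREFERENCE

On the classes of Theorems 5 and 6, with $\delta=1/16$ and $d\ge1/\varepsilon$, the upper and lower bounds differ by a factor $O(\log(1/\varepsilon))$. This factor depends on neither $s$ nor $d$. So the correct dependence on the number of goods in Theorem 11 of [4] is $\Theta(\log d)$, and rationality of the consumers does not reduce it.

Theorem 5 relies on the price distribution being unknown. An algorithm that knew it could replace an irrational forecast by the nearest member of the class, multiplying the error by at most 4. Without that knowledge, a rational forecast must depart from the default somewhere and cannot tell where the departure is harmless.

The logarithm is specific to the sup norm. Suppose instead that $er(h)=\mathbb E\|h(p)-f(p)\|_1^2$. Let $\mathrm{fat}^{(1)}$ measure margins in $\ell_1$, which means taking $\|v_i\|_\infty=1$ in Definition 3. Then a linear factor is unavoidable.

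THEOREM 10. *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $0<\gamma\le1/5$, let $d$ be sufficiently large in terms of $\gamma$, and let $s\ge1$. Some class of rational demands on a finite $P\subset\Gamma$ has $\mathrm{fat}^{(1)}_{\mathcal C}(\gamma)\le s(5+2\log_2(1/\gamma))$ and is learnable in $\ell_1$ from $\lceil4(s+\ln(1/\delta))/\varepsilon\rceil$ observations. Yet for $\varepsilon\le\varepsilon_0$ and $\delta\le1/16$, every weakly rational algorithm needs at least $c\gamma^5sd/\varepsilon$ observations.*

*Proof:* Take $G=\lceil1/\gamma\rceil$ and $\tau=1/200$. Let $K$ be the largest integer with $2D+2\le d$, so that $K=\Theta(\gamma^5d)$.

There are two *parity goods*, named $\pm1$. In $y_j(z)$ the good named $\prod_iz_i$ has coordinate $7/4$, and the other has coordinate 0. There are also goods $(i,b)$ for $i\in[D]$ and $b=\pm1$, with coordinate $-Dbz_i$. All other goods have coordinate 0 and are not used.

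For $t\in[0,1]^D$, let $x(z,t)$ contain $1/2$ of the parity good $\prod_iz_i$ and $(1+bz_it_i)/(4D)$ of good $(i,b)$. Then

$$(y_j(z')-y_j(z))\cdot x(z,t)=\sum_{i:z_i'\ne z_i}t_i-\tfrac78\cdot\mathbf 1\{z,z'\text{ are at odd distance}\}.$$

The default $g(z)$ has every $t_i=3/4$, and $x_{\theta,j}(z)=g(z)$ when $\chi(z)=\theta_j$. Otherwise $x_{\theta,j}(z)$ has $t_i=1$ if $z^i$ has lower rank than $z$, and $t_i=1/2$ if not. The displayed formula gives (b).

In the latter case, (4) shows that the vector $(z_i(4t_i-3))_i$ equals $w^\theta$ outside at most $D/G\le D/5$ coordinates. Distinct codewords differ in at least $0.48D$ coordinates by (3). This gives (a).

For (c), neighbors have defaults at distance at least 1. If $x=g(z)+\xi$ with $\|\xi\|_1\le\tau$, then

$$(y_j(z^i)-y_j(z))\cdot x\le-\tfrac18+\tfrac74\tau+2D\big(|\xi_{(i,1)}|+|\xi_{(i,-1)}|\big).$$

The last term has average at most $0.01$. It is below $0.1$ for at least $9D/10$ indices, and for these the right side is negative. So Lemma 4 applies.

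It remains to bound the dimension. Let $\|v\|_\infty=1$ and put $v'_i=(v_{(i,1)}-v_{(i,-1)})/2$. When $\chi(z)\ne\theta_j$,

$$\Big|v\cdot(x_{\theta,j}(z)-g(z))-\frac{v'\cdot w^\theta}{8D}\Big|\le\frac1{4G}\le\frac\gamma4 .$$

Take $x^0=f^0$. Since $a_{r,j}\ge2$, for small $\nu$ inequality (1) forces $|v\cdot(x_{\theta,j}(z)-g(z))|>\gamma/2$, and hence $|v'\cdot w^\theta|>2\gamma D$.

Suppose $k\geq 1$ types satisfy this, and add their codewords with the signs of $v'\cdot w^\theta$. Cauchy–Schwarz and (3) give

$$(2\gamma Dk)^2\le D\,(kD+k^2\gamma^2D),$$

so $k\le1/(3\gamma^2)$. The proof of (2) in Lemma 2 does not depend on how $v$ is normalized, and gives the claimed bound. $\square$

## 8. FUTURE RESEARCH

The main question left open is whether Theorem 5 survives when dimension is measured on all of $\Gamma$. The utilities supplied by Theorem 1 may have a larger dimension outside $P$, and Theorem 6 covers only proper algorithms.

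We have not proved an upper bound to match Theorem 10. Is a linear factor sufficient in $\ell_1$, at a margin that does not depend on $d$?

Finally, the classes above were built for the purpose. It would be interesting to know whether a standard family of utilities also makes rational forecasts more expensive than irrational ones.
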